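# The price of unmodeled main effects in multi-stage direct learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Direct learning (D-learning) estimates a treatment rule from a model of the treatment contrasts alone and leaves the main effect unspecified. With one decision, this does not slow the rate of convergence. We determine what it costs with $T$ decisions. Suppose there are $K$ treatments per stage, the optimal contrasts belong to low-dimensional classes with condition number $\kappa$, and the main effects are arbitrary functions of the history. The minimax sample size of a sequentially randomized trial is then
$$\exp\Big\{\sqrt{2\,T\log K\,\log(\kappa^2T)}+o(\sqrt T)\Big\}.$$
The upper bound is attained by a new windowed form of D-learning, whereas the usual regret-corrected and inverse-weighted estimators can have variance exponential in $T$. The lower bound holds for every estimator and every design fixed in advance, even if each contrast depends only on one fair binary covariate. In that case, polynomially many patients suffice if the main effects also depend only on this covariate, or if the trial may adapt between cohorts.

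**Keywords and phrases:** Precision medicine, dynamic treatment regimes, A-learning, structural nested mean models, curse of horizon.

## 1. Introduction

Patients with a chronic disease are treated repeatedly, and each decision can use all the information collected so far. A dynamic treatment regime is a sequence of individual treatment rules, one for each stage. When there are many stages, a basic question is how many patients a trial needs in order to learn a nearly optimal regime.

Model-based methods such as Q-learning ([7]) specify the whole conditional mean of the outcome. Classification-based methods ([17]) maximize an inverse-weighted estimate of the value. Qi and Liu [8] proposed D-learning, which is related to the modified covariate method of [12] and models only the differences between treatments. Randomization removes the main effect from their estimating equation. They treated one stage and suggested the multi-stage problem for future study.

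The multi-stage model in which only the optimal contrasts are specified is due to Murphy [6] and Robins [9], and it underlies A-learning and G-estimation. Its theory, including the high-dimensional theory of [10], treats the number of stages $T$ as a constant. The finite sample bounds in [7] and [17] grow exponentially with $T$.

Horizon dependence has been studied more closely in reinforcement learning, under models for the entire value function. With linear value functions and well-conditioned features, exponentially many observations can be necessary when the data are single transitions ([14]). Related lower bounds are in [16] and, for whole trajectories and general function classes, in [2]. Polynomial bounds hold if the Q-function of every regime is linear and the data cover the states reached by every regime ([13]). These results do not determine what can be learned from whole trajectories and a contrast model.

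In this paper, we answer that question with the exact constant in the exponent. We obtain three results.

1. A new estimator, windowed D-learning, needs about $\exp\sqrt{2T\log K\log(\kappa^2T)}$ patients. To our knowledge, this is the first subexponential guarantee in the Murphy–Robins model. It covers multiple treatments and sparse high-dimensional contrasts.
2. No estimator and no fixed design can improve this exponent by more than $o(\sqrt T)$.
3. With one fair binary tailoring variable per stage, the sample size is still $\exp\{\sqrt{2T\log K\log T}+o(\sqrt T)\}$. It falls to a polynomial in $T$ if the main effects are modeled in the same way as the contrasts, or if the design is adaptive.

Several ingredients have precedents. Using inverse weights for a few steps and a model afterwards is familiar in off-policy evaluation ([11]). Proposition B.3 of [4], credited there to Ruosong Wang, searches over blocks of stages to obtain a bound exponential in about $\sqrt T$ for deterministic dynamics and linear value functions. The two polynomial bounds in the third result use known arguments, namely the stability of averaging ([1], [5]) and optimistic elimination ([3]).

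Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 gives an example in which the two standard estimators have exponential variance. Section 5 contains some discussion, and the proofs are in the appendix.

## 2. Direct learning for multi-stage treatment rules

Each patient contributes $(X_1,A_1,\dots,X_T,A_T,R)$, with treatments $A_t\in\{1,\dots,K\}$, $K\ge2$, and outcome $R\in[0,1]$. Larger outcomes are better. The history at stage $t$ is $H_t=(X_1,A_1,\dots,X_t)$. A *law* $P$ specifies the conditional distribution of each $X_t$, and of $R$, given the past. No Markov property is assumed.

In the *uniform design*, $A_t$ is uniform and independent of $H_t$. In a *fixed design*, the distribution of $A_t$ may vary between patients and depend on the patient's own history, but not on the data of other patients. In an *adaptive design* it may also depend on earlier patients. Unless stated otherwise, $\mathbf E$ refers to the uniform design. We write $\mathbf E_n$ for the average over the $n$ patients, and $C$ for absolute constants that may change from line to line.

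A regime $d=(d_1,\dots,d_T)$ has value $V(d)=\mathbf E^d[R]$, and $d_0$ denotes an optimal regime. Put $V_{T+1}=R$ and
$$Q_t(h,a)=\mathbf E[V_{t+1}\mid H_t=h,A_t=a],\qquad V_t=\max_aQ_t(H_t,a).$$
We decompose
$$Q_t(h,a)=m_t(h)+f_t(h,a),\qquad \sum_af_t(h,a)=0. \tag{2.1}$$
Here $m_t$ is the main effect and $f_t$ is the contrast. For $T=1$, $Kf_1$ is the effect measure of [8].

For a function $g(h,a)$, let $d[g](h)$ be the smallest maximizer of $g(h,\cdot)$, and let
$$\gamma[g](h,a)=\max_bg(h,b)-g(h,a).$$
The true regret at stage $t$ is $\gamma_t=\gamma[f_t]$. Functions attached to stage $t$ are evaluated at $(H_t,A_t)$. We write $\|g\|_2^2=\mathbf E[g^2]$ and $\|g\|_n^2=\mathbf E_n[g^2]$.

We make the following assumptions for every $t$, with $\nu,\kappa\ge1$.

(i) $f_t$ belongs to a known class $\mathcal F_t$, whose members satisfy $\sum_ag(h,a)=0$ and $\gamma[g]\le1$.

(ii) For $0<u\le1$, $\mathcal F_t$ contains a $u$-net in the supremum norm with at most $(3/u)^\nu$ elements.

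(iii) $\|g-g'\|_\infty\le\kappa\|g-g'\|_2$ for all $g,g'\in\mathcal F_t$.

Nothing is assumed about $m_t$. Assumption (iii) is the usual eigenvalue condition, as the following cases show.

- *Linear contrasts.* If $g=z_t(h,a)^\top\beta$ with $\beta\in\mathbb R^p$, $\|z_t\|_2\le1$ pointwise and $\mathbf E[z_tz_t^\top]\succeq\lambda I$, take $\nu=p$ and $\kappa^2=1/\lambda$.
- *Sparse contrasts.* If $\beta$ has at most $s$ nonzero entries, the features are bounded by one, and the $2s$-sparse eigenvalues are at least $\lambda$, take $\nu=s\log(ep)$ and $\kappa^2=2s/\lambda$.
- *Stratified contrasts.* If $g$ depends on $H_t$ only through an observed stratum $Z_t\in\{1,\dots,S\}$, and each stratum has probability at least $p_0$, take $\nu=SK$ and $\kappa^2=K/p_0$.

Without a condition of this kind, exponentially many patients can be necessary even with finitely many states ([15]).

### 2.1. Previous related methods

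We have $\mathbf E[V_{s+1}\mid H_s,A_s]=V_s-\gamma_s$. Summing over $s$ gives the identities of [6]:
$$\mathbf E^d\Big[R+\sum_{s>t}\gamma_s\,\Big|\,H_t,A_t\Big]=Q_t,\qquad V(d_0)-V(d)=\mathbf E^d\sum_{t=1}^T\gamma_t. \tag{2.2}$$
They hold for every regime $d$, randomized or not.

There are two standard ways to reduce stage $t$ to a one-stage problem. A-learning uses the regret-corrected outcome $R+\sum_{s>t}\gamma[\hat f_s]$. Its variance is moderate, but the error at every later stage enters stage $t$, and these errors can compound. Backward outcome weighted learning uses $R\prod_{s>t}K\,\mathbb I\{A_s=\hat d_s(H_s)\}$. This needs no estimated regrets, but its variance is of order $K^{T-t}$.

### 2.2. Windowed D-learning

We use inverse weights for the next $k_t$ stages and regret corrections afterwards. For $\mathbf g=(g_{t+1},\dots,g_T)$ define
$$Y_t(\mathbf g)=\Big[\prod_{s=t+1}^{t+k_t}K\,\mathbb I\{A_s=d[g_s](H_s)\}\Big]\Big[R+\sum_{s>t+k_t}\gamma[g_s]\Big].$$

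**Lemma 1.** *Let $\mathbf E^{\mathbf g}$ refer to following $d[g_s]$ inside the window and randomizing uniformly after it. Then*
$$\mathbf E[Y_t(\mathbf g)\mid H_t,A_t]=Q_t-\mathbf E^{\mathbf g}\Big[\sum_{s=t+1}^{t+k_t}\gamma_s+\sum_{s>t+k_t}(\gamma_s-\gamma[g_s])\,\Big|\,H_t,A_t\Big].$$

If we inserted the fitted rules inside the window, their errors would still reach stage $t$ through the first sum. However, this sum is nonnegative and vanishes at the optimal rules. We can therefore remove it by maximizing over the rules, provided that $Y_t$ is multiplied by a nonnegative weight. A signed weight $w=w_+-w_-$ requires two maximizations.

Let $\mathcal G_t\subset\mathcal F_t$ be a $1/n$-net as in (ii), and let
$$\mathcal W_t=\{(g-g')/\|g-g'\|_\infty:\ g,g'\in\mathcal G_t,\ g\ne g'\}.$$
For $t=T,\dots,1$, compute
$$\hat L_t(w)=\max_{\mathbf g}\mathbf E_n[w_+Y_t(\mathbf g)]-\max_{\mathbf g}\mathbf E_n[w_-Y_t(\mathbf g)],\qquad w\in\mathcal W_t. \tag{2.3}$$
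In both maxima, $g_s$ ranges over $\mathcal G_s$ inside the window and equals $\hat f_s$ after it. Then take
$$\hat f_t\in\operatorname*{argmin}_{g\in\mathcal G_t}\ \max_{w\in\mathcal W_t:\,\|w\|_n>0}\frac{|\hat L_t(w)-\mathbf E_n[wg]|}{\|w\|_n},\qquad \hat d_t=d[\hat f_t]. \tag{2.4}$$
An empty maximum is zero. Each maximum in (2.3) is a weighted classification problem, and (2.4) approximately solves the normal equations of D-learning. No main effect is fitted.

### 2.3. Window selection

Errors are larger at earlier stages, so those stages can tolerate more variance and should use longer windows. We take
$$\Lambda=\log(4096\,\kappa^2T),\qquad k_t=\min\Big\{T-t,\ \Big\lceil\sqrt{2\Lambda(T-t)/\log K}\,\Big\rceil\Big\}. \tag{2.5}$$

## 3. Theoretical properties of multi-stage D-learning

### 3.1. Value reduction bounds for windowed D-learning

**Theorem 1.** *Assume (i)–(iii) and the uniform design. With probability at least $1-1/n$,*
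$$V(d_0)-V(\hat d)\le2\sum_{t=1}^T\|\hat f_t-f_t\|_\infty\le C\kappa^2T^{5/2}\sqrt{\frac{K\nu\log(3nT)}{n}}\ \exp\sqrt{\frac{T\Lambda\log K}{2}}. \tag{3.1}$$

**Remark 1.** The bound holds for all $n$, $T$ and $K$. It needs no margin condition and allows ties between treatments. It keeps the rate $n^{-1/2}$ up to a logarithm, and for sparse contrasts the number of covariates enters only through $\log p$.

### 3.2. A matching lower bound

Let $\mathcal P(T,K,\kappa)$ be the set of laws with scalar covariates $X_t\in[-1,1]$ and contrasts
$$f_t(H_t,a)=\alpha_{t,a}+\beta_{t,a}X_t,$$
for which this affine class satisfies (iii). Assumption (ii) holds with $\nu=2K$. Put
$$\Phi=\sqrt{2\,T\log K\,\log(\kappa^2T)}.$$

**Theorem 2.** *Fix $K\ge2$. There is a sequence $r_T=o(\sqrt T)$ such that the following holds for all large $T$, all $\sqrt{2K}\le\kappa\le\exp(T^{1/4})$ and all $0<\epsilon\le1/300$. If*
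$$n\le\epsilon^{-2}\exp(\Phi-r_T),$$
*then for every fixed design and every estimated regime $\hat d$, some law in $\mathcal P(T,K,\kappa)$ gives expected value reduction greater than $\epsilon$. For $\kappa=\sqrt{2K}$, the law can be chosen so that each $X_t$ is uniform on $\{-1,1\}$ under the uniform design.*

For a class of laws, let $n^*(\epsilon)$ be the smallest $n$ for which some fixed design and some estimator have worst-case expected value reduction at most $\epsilon$.

**Corollary 2.1.** *Fix $K\ge2$ and $0<\epsilon\le1/300$. For the class $\mathcal P(T,K,\kappa)$, uniformly over $\sqrt{2K}\le\kappa\le\exp(T^{1/4})$,*
$$\log n^*(\epsilon)=\sqrt{2\,T\log K\,\log(\kappa^2T)}+o(\sqrt T).$$
*This is attained by the uniform design and windowed D-learning.*

**Remark 2.** The lower bound does not come from ties between treatments at later stages. In our construction, each stage $t\ge2$ has one treatment that is best for all patients by a margin of at least $1/(10T)$. Once the design is fixed, these treatments and the entire covariate process may be revealed to the statistician. The first decision remains hard because the trial says little about the benefit of being treated optimally afterwards.

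### 3.3. The roles of the main effect and of the design

**Theorem 3.** *Consider stratified contrasts with $S$ strata per stage, and let $0<\epsilon\le1/300$.*

*(a) Suppose $S=2$, both strata have probability $1/2$ under the uniform design, and the main effects are arbitrary. For fixed $K$ and $\epsilon$,*
$$\log n^*(\epsilon)=\sqrt{2\,T\log K\,\log T}+o(\sqrt T).$$

*(b) Suppose that $m_t$ also depends only on $Z_t$, and that each stratum has probability at least $p_0$. Under the uniform design, expected value reduction at most $\epsilon$ is attainable with*
$$n\le C\,T^4Kp_0^{-1}\epsilon^{-2}\log(TSK/\epsilon).$$

*(c) For arbitrary main effects and stratum probabilities, an adaptive design attains expected value reduction at most $\epsilon$ with*
$$n\le C\,T^4S^2K^2\epsilon^{-2}\log^3(TSK/\epsilon).$$

**Remark 3.** For $T=1$, the cell means used in (b) work whether or not the main effect depends only on the stratum. Parts (a) and (b) show that for large $T$, this assumption separates polynomial from superpolynomial sample sizes. Part (c) shows that adaptation can replace it.

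## 4. An example with two treatments

We show that neither standard reduction attains the rate of Theorem 1. Code the treatments as $A_t=\pm1$. Let $E_{-2},E_{-1},E_0$ be independent fair signs, and set
$$X_t=\operatorname{sign}(E_{t-1}+E_{t-2}+E_{t-3}),\qquad E_t=A_tX_t.$$
Under the uniform design, all the $E_t$ are independent fair signs. Let $R$ be Bernoulli with conditional mean $3/4-\sum_t(1-A_t)/(4T)$. Then $f_t=A_t(\alpha_t+\beta_tX_t)$ with $\alpha_t=1/(4T)$ and $\beta_t=0$. This law belongs to the class in Theorem 3(a).

Regret-corrected D-learning regresses $A_t(R+\sum_{s>t}\gamma[\hat f_s])$ on $(1,X_t)$. Fix $T$ and let $n\to\infty$. By backward induction, the estimates are $\sqrt n$-consistent and $\gamma[\hat f_s]=(1-A_s)(\hat\alpha_s+\hat\beta_sX_s)$ with probability tending to one.

For $s>t$ we have $\mathbf E[E_t(1-A_s)]=0$. Also, $\mathbf E[E_t(1-A_s)X_s]$ equals $1/2$ if $s\le t+3$ and zero otherwise. The normal equations therefore give
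$$\hat\beta_t=\zeta_t+\tfrac12(\hat\beta_{t+1}+\hat\beta_{t+2}+\hat\beta_{t+3})+o_P(n^{-1/2}),$$
where $\hat\beta_s=0$ for $s>T$ and $\zeta_t=\mathbf E_n[E_t(R+\sum_{s>t}\gamma_s)-\alpha_tX_t]$.

The conditional variance of $R$ is at least $3/16$, so $\operatorname{Cov}(\sqrt n\,\zeta)\succeq(3/16)I$. Since $x=1.23$ satisfies $2x^3\le x^2+x+1$, the coefficient of $\zeta_T$ in $\hat\beta_1$ is at least a constant times $1.23^T$. Hence the asymptotic variance of $\sqrt n\,\hat\beta_1$ is at least a constant times $1.5^T$.

The inverse-weighted version has asymptotic variance of order $2^T$, even when the later optimal rules are known.

## 5. Discussion

A contrast model removes most, but not all, of the exponential cost of a long horizon. The optimal estimator uses both of the approaches that D-learning was designed to combine. It uses weighted classification over the next $O(\sqrt{T\log(\kappa^2T)})$ stages and the fitted contrasts beyond them.

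Two questions are not settled here. First, our estimator runs in time polynomial in $n$ and $T$ when $S$ and $K$ are fixed and (3.1) is nontrivial, because a window then contains at most $K^{Sk_t}\le n^S$ distinct sequences of rules. For general linear classes it searches over nets, and we make no claim of computational efficiency. Second, Theorem 3(c) covers only stratified contrasts. We do not determine how much adaptation helps for general linear contrasts.

## 6. Appendix

### Proof of Lemma 1

The product in $Y_t(\mathbf g)$ is the likelihood ratio of $\mathbf E^{\mathbf g}$ to the uniform design, given $(H_t,A_t)$. The left side therefore equals $\mathbf E^{\mathbf g}[R+\sum_{s>t+k_t}\gamma[g_s]\mid H_t,A_t]$. Subtract the first identity in (2.2). □

### Proof of Theorem 1

Write $e_t=\|\hat f_t-f_t\|_\infty$. For any $g$,
$$\|\gamma[g]-\gamma_t\|_\infty\le2\|g-f_t\|_\infty,\qquad \gamma_t(h,d[g](h))\le2\|g-f_t\|_\infty. \tag{6.1}$$
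With (2.2), this proves the first inequality in (3.1). Define
$$\eta=\sqrt{\frac{\nu T\log(3nT)}n},\qquad \eta_t=K^{k_t/2}\eta,\qquad c=\sqrt{\frac{2\Lambda}{\log K}},\qquad \mu=\frac{c\log K}2.$$
Then $\mu\ge1$, $\mu c=\Lambda$, and
$$\eta_t\le\sqrt K\,e^{\mu\sqrt{T-t}}\,\eta. \tag{6.2}$$
We may assume that $\kappa\max_t\eta_t$ is below a small absolute constant. Otherwise (3.1) follows from (6.2) and $e_t\le2$.

*Step 1: concentration.* We have $0\le Y_t(\mathbf g)\le TK^{k_t}$ and $\mathbf E[Y_t(\mathbf g)^2]\le T^2K^{k_t}$. There are at most $T(3n)^{\nu(T+2)}$ choices of $t$, $w\in\mathcal W_t$, $g\in\mathcal G_t$ and $\mathbf g\in\prod_{s>t}\mathcal G_s$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ all of them satisfy
$$|(\mathbf E_n-\mathbf E)[w_\pm Y_t(\mathbf g)]|\le CT\eta_t,\qquad |(\mathbf E_n-\mathbf E)[wg]|\le C\eta,$$
$$\big|\|w\|_n^2-\|w\|_2^2\big|\le C(\eta\|w\|_2+\eta^2).$$
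We work on this event. The bounds are uniform in $\mathbf g$, so they apply when some of its components are the fitted $\hat f_s$. By (iii), $\|w\|_2\ge1/\kappa$. The last bound then gives
$$\|w\|_n\ge\tfrac12\|w\|_2\ge\frac1{2\kappa}. \tag{6.3}$$

*Step 2: only stages beyond the window contribute bias.* Let $U_t=2\sum_{s>t+k_t}e_s$, and let $v$ be $w_+$ or $w_-$. By Lemma 1, (6.1) and $\gamma_s\ge0$, every $\mathbf g$ in (2.3) satisfies
$$\mathbf E[vY_t(\mathbf g)]\le\mathbf E[vQ_t]+U_t\,\mathbf E[v].$$
Choosing $g_s$ within $1/n$ of $f_s$ throughout the window gives
$$\mathbf E[vY_t(\mathbf g)]\ge\mathbf E[vQ_t]-U_t\,\mathbf E[v]-2T/n.$$
Since $\sum_aw(h,a)=0$, the main effect cancels and $\mathbf E[wQ_t]=\mathbf E[wf_t]$. Using Step 1 and $\mathbf E|w|\le\|w\|_2$, we obtain
$$|\hat L_t(w)-\mathbf E[wf_t]|\le U_t\|w\|_2+CT\eta_t. \tag{6.4}$$

*Step 3: a recursion with delay.* Let $g^\circ\in\mathcal G_t$ be within $1/n$ of $f_t$. By (6.3), (6.4) and Step 1, the criterion in (2.4) at $g^\circ$ is at most
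$$\xi=2U_t+C\kappa T\eta_t.$$
The same bound holds at the minimizer $\hat f_t$. If $\hat f_t\ne g^\circ$, take $w=(\hat f_t-g^\circ)/\|\hat f_t-g^\circ\|_\infty$. Then
$$\|\hat f_t-g^\circ\|_\infty\|w\|_n=\frac{\mathbf E_n[w(\hat f_t-g^\circ)]}{\|w\|_n}\le2\xi.$$
By (6.3), $e_t\le4\kappa\xi+1/n$. Thus, for an absolute constant $C_1$,
$$e_t\le16\kappa\sum_{s>t+k_t}e_s+C_1\kappa^2T\eta_t. \tag{6.5}$$

*Step 4: solving the recursion.* Let $B=2C_1\kappa^2T\sqrt K\,\eta$. We show by induction on $j=T-t$ that $e_t\le Be^{\mu\sqrt j}$. By (6.2), the last term of (6.5) is at most half of this bound.

If $k_t=j$, the sum in (6.5) is empty. Otherwise $k_t\ge c\sqrt j$, so $\sqrt{j-k_t}\le\sqrt j-c/2$. The induction hypothesis gives
$$\sum_{s>t+k_t}e_s\le B\int_0^{j-k_t}e^{\mu\sqrt x}\,dx\le\frac{2B\sqrt T}{\mu}\,e^{\mu\sqrt j-\Lambda/2}\le\frac{Be^{\mu\sqrt j}}{32\kappa},$$
because $e^{\Lambda/2}=64\kappa\sqrt T$. This completes the induction. Hence $\sum_te_t\le TBe^{\mu\sqrt T}$, which is (3.1). □

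### Proof of Theorem 2

We construct two laws with the same covariate process. The difference between their optimal values is proportional to a quantity $G_t$, which we call the balance. The optimal treatment preserves the balance, and any other treatment changes it by an amount that the contrast model permits. We choose the covariates so that, under randomization, almost none of the balance reaches the outcome.

*Step 1: parameters.* Put
$$\ell=\frac{\sqrt{2K}}\kappa\le1,\qquad \Delta=5\epsilon,\qquad M=\lceil T^{2/3}\rceil,\qquad J=T-M-1,\qquad q=\Big\lceil\frac{\sqrt T}{\log^2T}\Big\rceil.$$
Define $b,\mu>0$ by
$$b^2\log K=\log(q/\ell),\qquad \mu=b\log K,$$
so that $e^{\mu b}=K^{b^2}=q/\ell$. For $2\le t\le T$ let
$$D_t=D\exp\big\{-\mu\big(\sqrt J-\sqrt{T-t}\big)_+\big\},\qquad D=4\Delta/M.$$
Thus $D_t=D$ for $2\le t\le M+1$. For large $T$ we have $D\le\Delta$, and comparison with an integral gives
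$$\sum_{t=2}^TD_t\le D\big(M+2\sqrt T/\mu\big)\le8\Delta. \tag{6.6}$$

*Step 2: the laws.* Fix $\mathbf a^*=(a_1^*,\dots,a_T^*)\in\{1,\dots,K\}^T$ and write $B_t=\mathbb I(A_t\ne a_t^*)$. Let $X_1$ be a fair sign and $G_2=\Delta B_1$. For $2\le t\le T$, with $\operatorname{sign}(0)=1$, set
$$u_t=\operatorname{sign}(G_t)\min\{D_t,\ \max(|G_t|,\ell D_t)\},$$
$$X_t=X_1u_t/D_t,\qquad G_{t+1}=G_t-B_tu_t.$$
Then $\ell\le|X_t|\le1$. Call stage $t$ *slack* if $|G_t|\le\ell D_t$. The definitions give
$$|G_{t+1}|\le\ell D_t\ \text{ if $t$ is slack},\qquad |G_{t+1}|=(|G_t|-B_tD_t)_+\ \text{ otherwise}. \tag{6.7}$$
In particular, $|G_t|\le\Delta$ for all $t$.

Let $c_t=D_t+1/(10T)$. For $\theta=\pm1$, the law $P_\theta$ makes $R$ Bernoulli with conditional mean
$$\rho_\theta=\frac12-\sum_{t=2}^Tc_tB_t+\theta X_1G_{T+1}.$$
By (6.6) and $\Delta\le1/60$, we have $1/4\le\rho_\theta\le3/4$.

*Step 3: both laws belong to the model.* We claim that for $2\le t\le T$,
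$$V_t=\frac12-\sum_{s=2}^{t-1}c_sB_s+\theta X_1G_t,\qquad Q_t=V_t-B_t(c_t+\theta D_tX_t).$$
This follows by backward induction from $Q_T=\rho_\theta$. At each step, $X_1G_{t+1}=X_1G_t-B_tD_tX_t$ gives the expression for $Q_t$. Since $c_t+\theta D_tX_t\ge1/(10T)$, it is maximized at $B_t=0$, which gives $V_t$. At the first stage,
$$Q_1=\tfrac12+\theta\Delta X_1B_1. \tag{6.8}$$
So every contrast is affine in $X_t$.

Under the uniform design, $X_1$ is independent of $(B_1,\dots,B_T)$. Hence $\mathbf E[X_t]=0$, and also $\mathbf E[X_t^2]\ge\ell^2$. For $g=\alpha_a+\beta_aX_t$ it follows that
$$\|g\|_2^2\ge\frac{\ell^2}K\max_a(\alpha_a^2+\beta_a^2)\ge\frac{\ell^2}{2K}\|g\|_\infty^2.$$
This is (iii). If $\kappa=\sqrt{2K}$, then $\ell=1$ and each $X_t$ is a fair sign.

*Step 4: the final balance is small.* Suppose that the $B_t$ are independent with $P(B_t=0)=1/K$. We prove that
$$\mathbf E[G_{T+1}^2]\le\Delta^2\Big\{e^{-M/8}+(TK)^{q+2}e^{-2\mu\sqrt J}\Big\}. \tag{6.9}$$

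If no stage is slack, (6.7) gives $|G_{T+1}|\le(\Delta-\sum_{s\ge2}B_sD_s)_+$. If $\tau$ is the last slack stage, it gives $|G_{T+1}|\le(\ell D_\tau-\sum_{s>\tau}B_sD_s)_+$. Therefore
$$\mathbf E[G_{T+1}^2]\le\Delta^2P\Big(\sum_{s=2}^{M+1}B_s<\frac M4\Big)+\sum_{\tau=2}^T\ell^2D_\tau^2\,P\Big(\sum_{s>\tau}B_sD_s<\ell D_\tau\Big).$$
By Hoeffding's inequality, the first probability is at most $e^{-M/8}$.

Fix $\tau$ and put $j=T-\tau$. Consider the stages $s>\tau$ with $\sqrt{T-s}\ge\sqrt j-b$, and let $k$ be their number. Then $k=j-\lceil(\sqrt j-b)^2\rceil$ if $\sqrt j\ge b$, and $k=j$ otherwise. In both cases,
$$k\ge2b\sqrt j-b^2-1.$$
At each of these stages, $D_s\ge e^{-\mu b}D_\tau=\ell D_\tau/q$. So the event $\sum_{s>\tau}B_sD_s<\ell D_\tau$ requires that fewer than $q$ of them have $B_s=1$. For $k\ge q$, its probability is at most $\binom kqK^{-(k-q)}$. For every $k$, it is therefore at most
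$$(TK)^qK^{-k}\le(TK)^q\,\frac{Kq}{\ell}\,e^{-2\mu\sqrt j}.$$
On the other hand, $D_\tau^2\le\Delta^2e^{2\mu\sqrt j-2\mu\sqrt J}$. The factors depending on $j$ cancel. Summing over $\tau$ and using $TKq\le(TK)^2$ proves (6.9).

We now evaluate the exponent. We have
$$2\mu\sqrt T=\sqrt{2T\log K\,\log(q^2/\ell^2)},\qquad \log(q^2/\ell^2)=\log(\kappa^2T)-O(\log\log T).$$
Hence $2\mu\sqrt T=\Phi-O(\sqrt T\log\log T/\sqrt{\log T})$. Since $\log\kappa\le T^{1/4}$, we also have $\mu=O(T^{1/8})$, and so
$$\mu(\sqrt T-\sqrt J)=O(T^{7/24}),\qquad \Phi=O(T^{5/8})=o(M).$$
Finally, $(q+2)\log(TK)=o(\sqrt T)$. Thus, uniformly in $\kappa$ and $\epsilon$,
$$\mathbf E[G_{T+1}^2]\le\Delta^2\exp\{-\Phi+o(\sqrt T)\}. \tag{6.10}$$

*Step 5: testing.* Take any fixed design, and draw $\mathbf a^*$ uniformly at random. For a single patient, $a_t^*$ is independent of $(H_t,A_t,a_1^*,\dots,a_{t-1}^*)$. After averaging over $\mathbf a^*$, that patient's $B_t$ therefore have the distribution assumed in Step 4.

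Given $\mathbf a^*$, the two laws differ only in the distribution of $R$. The Kullback–Leibler divergence between the two Bernoulli distributions is at most
$$\frac{(\rho_1-\rho_{-1})^2}{\rho_{-1}(1-\rho_{-1})}\le22\,G_{T+1}^2.$$
By (6.10), there is an $\mathbf a^*$ for which the divergence between the two distributions of the whole trial is at most $22n\Delta^2\exp\{-\Phi+o(\sqrt T)\}$. For a suitable $r_T=o(\sqrt T)$, this is at most $1/2$ whenever $n\le\epsilon^{-2}e^{\Phi-r_T}$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

By (6.8), any first treatment has regret $\Delta$ under exactly one of the two laws. By (2.2), the two value reductions of any regime thus add up to at least $\Delta$. Integrating against the minimum of the two distributions of the data, the two expected value reductions add up to at least $\Delta/2$. One of them is at least $\Delta/4>\epsilon$. □

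### Proof of Corollary 2.1

The lower bound is Theorem 2. For the upper bound, apply Theorem 1 with $\nu=2K$. Its failure event adds at most $1/n$ to the expected value reduction. It remains to note that $\sqrt{2T\Lambda\log K}=\Phi+O(\sqrt{T/\log T})$ and $\log(\kappa^4T^5)=o(\sqrt T)$. □

### Proof of Theorem 3

(a) Apply Theorem 1 with $\nu=2K$ and $\kappa^2=2K$, and Theorem 2 with $\kappa^2=2K$ and strata given by $X_t$. For this $\kappa$, $\Phi=\sqrt{2T\log K\log T}+o(\sqrt T)$.

(b) Here $Q_t$ is a function of $(Z_t,A_t)$. Working backwards, let $\hat Q_t(z,a)$ be the average of $\max_b\hat Q_{t+1}(Z_{t+1},b)$ over the patients with $(Z_t,A_t)=(z,a)$. At stage $T$, average $R$ instead.

Take $n$ of the stated order. By the Chernoff and Hoeffding bounds, with probability at least $1-\epsilon/2$ every cell contains at least $np_0/(2K)$ patients and its average of $V_{t+1}$ is within $\epsilon/(4T^2)$ of $Q_t(z,a)$. Averages and maxima do not increase supremum distances, so
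$$\|\hat Q_t-Q_t\|_\infty\le\|\hat Q_{t+1}-Q_{t+1}\|_\infty+\frac{\epsilon}{4T^2},$$
with the first term absent at $t=T$. Every error is thus at most $\epsilon/(4T)$. By (2.2), the greedy regime loses at most $\epsilon/2$ on this event.

(c) Let $p=TSK+1$. Let $\Omega\subset[0,1]^p$ consist of the vectors $\omega=(v,\Gamma)$ with $\min_a\Gamma_t(z,a)=0$ for all $t$ and $z$. It contains $\omega^*=(V(d_0),(\gamma_t)_t)$. Put
$$N=\lceil Cp\log(p/\epsilon)\rceil,\qquad \eta=\frac{\epsilon}{8\sqrt N}.$$
We use at most $N$ cohorts, each with $\lceil CT^2\eta^{-2}\log(N/\epsilon)\rceil$ patients. The total is of the stated order.

For cohort $i$, let $\bar R_i$ be the mean outcome. Let $x_i\in\mathbb R^p$ have first entry $1$, followed by minus the observed frequencies of the events $\{Z_t=z,A_t=a\}$. Round $j$ proceeds as follows.

1. Choose $\omega_j=(v_j,\Gamma^j)\in\Omega$ to maximize $v$ subject to $|\omega^\top x_i-\bar R_i|\le\eta$ for all $i<j$.
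2. Treat cohort $j$ by a regime $d^j$ that always selects a zero of $\Gamma^j_t(Z_t,\cdot)$. Then $\omega_j^\top x_j=v_j$.
3. If $\bar R_j\ge v_j-\epsilon/2$, stop and return $d^j$.

If the constraints are infeasible or the cohorts run out, return any regime.

By (2.2), given the earlier cohorts, $\omega^{*\top}x_j-\bar R_j$ is an average of independent centered variables with range at most $T+1$. By Hoeffding's inequality, with probability at least $1-\epsilon/4$ all cohorts satisfy
$$|\omega^{*\top}x_j-\bar R_j|\le\eta,\qquad |\bar R_j-V(d^j)|\le\eta.$$
On this event $\omega^*$ is always feasible, so $v_j\ge V(d_0)$. If the procedure stops, the value reduction is at most $\epsilon/2+\eta\le3\epsilon/4$. It remains to show that it stops.

Suppose that it does not, and put $\delta_j=\omega_j-\omega^*$. For every $j\le N$,
$$\delta_j^\top x_j\ge\epsilon/4,\qquad |\delta_j^\top x_i|\le2\eta\quad(i<j).$$
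Let $\Sigma_j=(\eta^2/p)I+\sum_{i<j}x_ix_i^\top$. Since $\delta_j^\top\delta_j\le p$, we have $\delta_j^\top\Sigma_j\delta_j\le4N\eta^2=\epsilon^2/16$. The Cauchy–Schwarz inequality gives $x_j^\top\Sigma_j^{-1}x_j\ge1$, so $\det\Sigma_{j+1}\ge2\det\Sigma_j$.

Since $x_j^\top x_j\le T+1$, bounding the determinant by the trace yields
$$2^N\le\frac{\det\Sigma_{N+1}}{\det\Sigma_1}\le\Big(1+\frac{64N^2(T+1)}{\epsilon^2}\Big)^p.$$
This is false when the constant in $N$ is large enough. □
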